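# The classical memory cost of quantum inductive inference

Claude

*Autonomous unpublished manuscript*

**Abstract**

Freivalds and Bonner [R. Freivalds, R.F. Bonner, Quantum inductive inference by finite automata, Theoretical Computer Science 397 (2008) 70–76] found classes of total recursive functions which a quantum finite automaton learns with probability close to 1, and no probabilistic finite automaton learns with a fixed probability above 1/2. We widen this gap to probability 1 against any positive probability. We also determine the classical memory needed to replace a quantum learner. An automaton of dimension $d$ can be simulated, with arbitrarily small loss of probability, by a machine holding $(d-1)\log_2 n+O(\log\log n)$ bits after $n$ input values. For every $d\ge2$ this is optimal up to the second-order term, even if the classical machine may learn in the limit, with any fixed positive probability. For classes which the automaton learns with probability 1, we prove the lower bound with every coefficient less than $d-6$.

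*Keywords:* Inductive inference; Quantum finite automata; Limited memory; Lower bounds

## 1. Introduction

In the model of learning due to Gold [14], an inductive inference machine (IIM) receives the pairs $(0,f(0)),(1,f(1)),\dots$ of a total recursive function $f$, and from time to time outputs a program. Programs are natural numbers in an acceptable numbering $\phi_0,\phi_1,\dots$; see Rogers [23]. A sequence of outputs *converges* to $r$ if it is finite and ends with $r$, or is infinite and eventually equal to $r$. The machine learns $f$ *in the limit* if its outputs converge to a program for $f$. It learns $f$ *finitely* if it outputs a single program, which is correct, and stops.

A probabilistic IIM, as in Pitt [21], may toss a fair coin. It learns a class with probability $p$ if it learns each member with probability at least $p$. With finite memory, the classes so learnable form the collections $PrLEX\langle p\rangle$ (in the limit) and $PrLFIN\langle p\rangle$ (finitely).

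Freivalds and Bonner [8] defined the quantum counterpart $QLFIN\langle p\rangle$. For each $\epsilon\in(0,1)$ they gave a class in $QLFIN\langle1-\epsilon/2\rangle$ which lies outside $PrLFIN\langle p\rangle$ for $p>1/2$. Their quantum learner can err, and their class can be learned with probability $1/2$ by guessing between two programs. Their argument does not measure how much memory a successful classical learner would need.

We prove the following. Logarithms are binary, $n$ is the number of values read, and classical memory is counted up to an additive constant.

* For every $d\ge2$ and $\epsilon\in(0,1)$, a quantum automaton of dimension $d$ finitely learns, with probability $1-\epsilon$, a class which no probabilistic IIM with $(d-1)(\log n-5\log\log n)$ bits learns in the limit with any probability $p>0$ (Theorems 4.1 and 4.2).
* Every quantum learner of dimension $d$ can be simulated with $(d-1)(\log n+2\log\log n)$ bits, with arbitrarily small loss of probability (Theorem 4.3).
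* For every $d\ge7$, a quantum automaton of dimension $d$ finitely learns, with probability 1, a class which no probabilistic IIM with $\kappa\log n$ bits, $\kappa<d-6$, learns in the limit with any probability $p>0$ (Theorems 5.1 and 5.2).

In particular,
$$QLFIN\langle1\rangle\not\subseteq\bigcup_{p>0}PrLEX\langle p\rangle .$$
The automata in our separations have amplitudes in $\mathbb Q(\mathrm i)$.

## 2. Limited memory learning

Freivalds and Smith [10], and Freivalds, Kinber and Smith [9], studied learners which are charged for the bits they retain between inputs. We charge for these bits only.

Before step $n$, a probabilistic IIM $M$ is in one of the states $1,\dots,N_n$, where $N_n$ is recursive and nondecreasing. From this state and the pair $(n,f(n))$, a coin-tossing algorithm computes the next state and, possibly, an output. This algorithm terminates with probability 1 on all arguments and is otherwise unrestricted. Earlier inputs and outputs cannot be reread.

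We say that $M$ has *memory $s$* if $\log N_n\le s(n)+O(1)$ for large $n$. Thus memory is measured against the number of values read, whatever their size. Write $PrEX_s\langle p\rangle$ and $PrFIN_s\langle p\rangle$ for the corresponding collections of classes. The classical learners of [8] have memory $s=0$. They see a value only through a finite partition and can only copy it to the output. Our lower bounds use neither restriction.

The lower bounds are proved first for a simpler device. A *reader of width $N$* has at most $N$ states, an arbitrary initial distribution, and an arbitrary stochastic transition matrix for each position and each symbol of its input word. Let $P,P'$ be distributions on words of a common length. Write $\Delta_N(P,P')$ for the supremum, over these readers, of the total variation distance between the two distributions of the final state.

The quantity $\Delta_N$ satisfies the triangle inequality, is jointly convex, and is at most the total variation distance of $P$ and $P'$. It does not increase when the same independent random word of fixed length is prefixed or appended on both sides. Hence it is subadditive under concatenation of independent words. We use these facts without further comment.

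## 3. Quantum finite automata

The first models of quantum finite automata are those of Kondacs and Watrous [16] and Moore and Crutchfield [18]. Like [8], we admit general automata with mixed states, such as those of Nayak [19].

A *quantum learner of dimension $d$* consists of a recursive finite partition of the natural numbers and, for each part $\sigma$, a map
$$\Phi_\sigma(\rho)=\sum_l K_{\sigma,l}\,\rho\,K_{\sigma,l}^*,\qquad \sum_l K_{\sigma,l}^*K_{\sigma,l}\le I,$$
given by finitely many $d\times d$ matrices with computable entries. It starts with $\rho=e_1e_1^*$, where $e_1,\dots,e_d$ is the standard basis of $\mathbb C^d$. A value in the part $\sigma$ changes $\rho$ to $\Phi_\sigma(\rho)$. The trace lost in this step is the probability that the learner halts there and outputs the current value. For a Kondacs–Watrous automaton, $d$ is the number of non-halting states. Write $QLFIN_d\langle p\rangle$ for the classes finitely learnable in this way with probability $p$, and $QLFIN\langle p\rangle$ for the union over $d$.

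The work closest to [8] concerns promise problems. Galvão and Hardy [12], and Ambainis and Yakaryılmaz [1], showed that one qubit can replace arbitrarily many classical states. Rashid and Yakaryılmaz [22] gave a promise problem solvable by a real-time Las Vegas quantum automaton but by no bounded-error real-time probabilistic finite automaton. They also proved logarithmic space lower bounds for a problem solved by two-way quantum automata. Gainutdinova and Yakaryılmaz [11] obtained a bounded-error separation over one letter.

More recently, Ng, Li, Gu and Thompson [20] gave classification games of bounded quantum memory in which classical agents with too few states do hardly better than guessing. Chen and Wu [6] study simulations which preserve only a cutpoint language; there, finitely many classical states suffice. We know of no earlier determination of the classical cost of a one-way quantum automaton in terms of both $d$ and $n$.

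We use the following gates. The set $\mathcal G_d$ consists of the identity and of the matrices
$$\frac15\begin{pmatrix}3&-4\\4&3\end{pmatrix},\qquad \frac15\begin{pmatrix}3+4\mathrm i&0\\0&3-4\mathrm i\end{pmatrix}$$
and their inverses, acting on any two coordinates of $\mathbb C^d$. The number $(3+4\mathrm i)/5$ is not an algebraic integer, so it is not a root of unity. Each matrix therefore generates a dense subgroup of a circle. The two circles generate $SU(2)$, so $\mathcal G_d$ generates a dense subgroup of $SU(d)$.

The Solovay–Kitaev theorem, see Dawson and Nielsen [7], applies to any finite subset of $SU(d)$ which is closed under inverses and generates a dense subgroup. It says that every element of $SU(d)$ is within $\eta\le1/2$, in operator norm, of a product of $O(\log^4(1/\eta))$ members of the set.

## 4. Quantum limited memory learning

By an *alphabet* we mean a finite set $\mathcal A$ of square matrices of a common size at least 2, with entries in $\mathbb Q(\mathrm i)$ and norm at most 1. Its letters are identified with the numbers $0,\dots,|\mathcal A|-1$; all other numbers are *large*. For a word $\alpha$, let $[\alpha]$ be the product of its letters, later letters on the left. The *weight* of $\alpha$ is the rational number
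$$w(\alpha)=|\langle e_2,[\alpha]e_1\rangle|^2 .$$
Inner products are linear in the second argument. Functions are written as strings of their values.

**Definition 4.1.** For $\epsilon\ge0$, let $V(\mathcal A,\epsilon)$ be the set of functions $f=\alpha_1r_1\alpha_2r_2\cdots$, with words $\alpha_l$ over $\mathcal A$ and large numbers $r_l$, such that
$$\sum_l w(\alpha_l)=\infty,\qquad \sum_{l:\ \phi_{r_l}\ne f}w(\alpha_l)\le\epsilon .$$
For $d\ge2$ and $\epsilon\in(0,1)$, put $X_{d,\epsilon}=V(\mathcal G_d,\epsilon)$.

Some $r_l$ must compute $f$, so all these functions are recursive. We begin with the classical lower bound, which needs three lemmas. The first reduces it to a statement about readers.

Let $L$ be a new symbol, standing for a large number. A *section* is a word $\alpha_1L\cdots\alpha_qL$, and its weight is $\sum_l w(\alpha_l)$.

**Definition 4.2.** The alphabet $\mathcal A$ *eludes* $s$ if, for every $\delta>0$ and all sufficiently large $n$, there are distributions $D_0,D_1$ on sections of a common length at most $\delta n$ such that

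1. the weight is always at most $\delta$ under $D_0$, and always at least $1/2$ under $D_1$;
2. $\Delta_N(D_0,D_1)\le\delta$ for $N=2^{s(n)}/\delta$.

It eludes $s$ *exactly* if the weight under $D_0$ can be taken to be always 0.

**Lemma 4.1.** *Let $p,\epsilon>0$. If $\mathcal A$ eludes $s$, then $V(\mathcal A,\epsilon)\notin PrEX_s\langle p\rangle$. If it eludes $s$ exactly, then $V(\mathcal A,0)\notin PrEX_s\langle p\rangle$.*

**Proof.** Let $M$ have memory $s$. Fix a positive integer $m$ with $1/m\le\epsilon$ and $6/m<p$, and put $m_t=2^tm$. We construct $m$ functions in the class, one of which $M$ learns with probability at most $6/m$.

We use infinite self-reference in the manner of Case [5]. By the s-m-n theorem and padding, there is an injective recursive function $r(e,l)$ with large values such that $\phi_{r(e,l)}(x)=\phi_e(l,x)$, pairs being coded as numbers. The construction is effective in a parameter $e$, which is fixed afterwards.

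*Programs.* The *table* of a value at position $n$ gives, for each state of $M$, the joint distribution of the next state and of the bit telling whether $M$ makes an output. The tables at position $n$ lie in a compact set. They are computable to any precision, since each step terminates almost surely. Hence, successively for $n=0,1,\dots$, a search finds $m+1$ distinct, previously unused numbers $r_{n,0},\dots,r_{n,m}$ of the form $r(e,l)$ whose tables differ, in each state, by less than $2^{-n}/m$ in total variation.

*Rounds.* We build an infinite word over $\mathcal A\cup\{L\}$ in rounds $t=1,2,\dots$. Let $f_0$ be the function obtained from it by writing $r_{n,0}$ for an $L$ at position $n$. Round $t$ consists of $m_t$ sections, one of them *marked*, subject to two conditions.

(a) The marked section has weight at least $1/2$. The others have total weight at most $1/m_t$, or 0 in the exact case.

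(b) On input $f_0$, the probability that $M$ makes an output in the marked section, and none later in this round, is less than $3/m_t$.

To see that such a round exists, apply Definition 4.2 with a small $\delta\le1/m_t^2$ and a large $n$, so that $2N_n\le2^{s(n)}/\delta$ and the earlier rounds have total length less than $n/2$. The new round will then end before position $n$.

Draw all its sections independently from $D_0$. Let $E_q$ be the event that $M$ makes an output in section $q$ and none later in the round. These events are disjoint, so one has probability at most $1/m_t$. Mark that section $q$, and draw it from $D_1$ instead.

On this section, $M$ together with a bit recording whether it has made an output there is a reader of width $2N_n$. Given the final state of that reader, $E_q$ has the same conditional probability in both experiments. So its probability is now at most $1/m_t+\delta<3/m_t$, and some choice of the sections satisfies (a) and (b). Condition (a) is decidable and (b) is semidecidable, so a suitable round can be found by search.

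*Functions.* For $1\le j\le m$, obtain $f_j$ from $f_0$ by writing $r_{n,j}$ in place of $r_{n,0}$ within the marked sections. These functions are distinct, and computable uniformly in $e$. By the recursion theorem, choose $e$ so that $\phi_e(l,x)=f_j(x)$ whenever $r(e,l)=r_{n,j}$ for some $n$. Then every $r_{n,j}$ computes $f_j$. Since $\sum_t1/m_t=1/m$, condition (a) puts $f_1,\dots,f_m$ in the required class.

*Failure of $M$.* In the run on $f_0$, let $C_j$ be the event that the outputs made in unmarked sections converge to a program for $f_j$. These events are disjoint, so some $C_j$, $j\ge1$, has probability at most $1/m$.

By the choice of the tables, the runs on $f_0$ and $f_j$ can be coupled so that, except with probability $\sum_n2^{-n}/m=2/m$, they have the same states, the same output times, and the same outputs in unmarked sections. By (b), except with further probability at most $3/m$, every output in a marked section is followed by an output in an unmarked one. Outside these exceptions, learning $f_j$ implies $C_j$. Thus $M$ learns $f_j$ with probability at most $6/m<p$. □

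The second lemma is the source of the coefficient $d-1$. Fix integers $d\ge2$ and $h\ge1$. Let $\mathcal F$ be the space of real-valued functions of mean zero on the unit sphere of $\mathbb C^d$ which are given by polynomials homogeneous of degree $h$ in $\psi$ and of degree $h$ in $\bar\psi$. With the $L^2$ inner product, $\mathcal F$ is a finite-dimensional Euclidean space. The group $SU(d)$ acts on it orthogonally by $(gF)(\psi)=F(g^{-1}\psi)$. In the next two lemmas, constants depend on $d$ and $h$ only.

**Lemma 4.2.** *There is $c>0$ such that, for all $F,F_1,\dots,F_N\in\mathcal F$ and Haar-distributed $g\in SU(d)$,*
$$\mathbb E\min_l\|gF-F_l\|^2\ge c\,N^{-1/(d-1)}\|F\|^2 .$$

**Proof.** We may assume $\|F\|=1$. We first show, by an isotropy argument of the kind usual in symplectic geometry, that the Lie algebra $\mathfrak k$ of the stabilizer of $F$ has codimension at least $2d-2$ in $\mathfrak{su}(d)$.

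Since $F$ is not constant, its gradient $z$ along the sphere is nonzero at some point $v$. Since $F$ is invariant under multiplication of its argument by a phase, $v^*z=0$. Put $\xi=vz^*-zv^*\in\mathfrak{su}(d)$. For $A\in\mathfrak k$,
$$\operatorname{tr}(\xi A)=2\operatorname{Re}(z^*Av)=2\,\frac{d}{d\tau}F(e^{\tau A}v)\Big|_{\tau=0}=0 .$$
In particular $\xi\notin\mathfrak k$, because $\operatorname{tr}\xi^2<0$.

Consider the alternating form $\omega(A,A')=\operatorname{tr}(\xi(AA'-A'A))$ on $\mathfrak{su}(d)$. Its radical is the centralizer of $\xi$. The eigenvalues of $\xi$ are $\pm\mathrm i\|z\|$, once each, and 0 with multiplicity $d-2$. So the centralizer has dimension $(d-2)^2+1$, and $\omega$ has rank $4d-6$.

Since $\mathfrak k$ is closed under commutators, $\omega$ vanishes on $\mathfrak k\oplus\mathbb R\xi$. A subspace on which an alternating form vanishes has codimension at least half the rank, here $2d-3$. Hence $\mathfrak k$ has codimension at least $2d-2$, and the map $g\mapsto gF$ has rank at least $2d-2$ everywhere.

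Now fix $g_0\in SU(d)$ and a unit vector $F_0\in\mathcal F$. Choose coordinates $(y,y')$ near $g_0$, with $y\in\mathbb R^{2d-2}$, in which the derivative of $gF_0$ with respect to $y$ is injective at $g_0$. By continuity of the derivative there is $c'>0$ such that, on a small box around $g_0$ and for all $F$ near $F_0$,
$$\|g(y_1,y')F-g(y_2,y')F\|\ge c'|y_1-y_2| .$$
By Fubini's theorem, the $g$ in the box for which $gF$ lies in a given ball of radius $r$ have measure $O(r^{2d-2})$.

Finitely many such neighbourhoods cover the product of $SU(d)$ and the unit sphere of $\mathcal F$. Thus $\Pr(\|gF-F_l\|\le r)\le Cr^{2d-2}$, with $C$ independent of $F$, $F_l$ and $r$. Choose $r$ with $NCr^{2d-2}=1/2$. The expectation in the lemma is then at least $r^2/2$. □

The third lemma says that a reader forgets a randomly rotated vector. We measure its knowledge by the second moment of a conditional expectation; compare the treatment of sums of coin tosses by Braverman, Garg and Woodruff [3].

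**Lemma 4.3.** *There are $C,c>0$ with the following property. For every integer $T\ge2$ there are distributions $P_0,P_1,P_2$ on words over $\mathcal G_d$, of a common length $O(T\log^4T)$, such that for $j=1,2$ and all $N\ge1$,*
$$\mathbb E_{P_0}|\langle e_j,[\alpha]e_1\rangle|^2\le\frac1d+\frac2T,\qquad \mathbb E_{P_j}|\langle e_j,[\alpha]e_1\rangle|^2\ge\frac{h+1}{h+d}-\frac2T, \tag{1}$$
$$\Delta_N(P_0,P_j)\le C\exp\bigl(-c\,TN^{-1/(d-1)}\bigr). \tag{2}$$

**Proof.** By the Solovay–Kitaev theorem, and padding with the identity, there is a length $O(\log^4T)$ at which every $g\in SU(d)$ is approximated within $T^{-2}$ by a word. Let $\alpha(g)$ be the lexicographically first such word. To $g_1,\dots,g_T$ assign the word $\alpha=\alpha(g_1)\cdots\alpha(g_T)$ and the vector $\psi=g_T\cdots g_1e_1$. Then $\|[\alpha]e_1-\psi\|\le1/T$.

For $P_0$, let the $g_t$ be independent and Haar-distributed. Then $\psi$ is uniform on the sphere, and $\mathbb E|\psi_j|^{2l}=\binom{l+d-1}{l}^{-1}$ for all $l$. For $P_j$, multiply the distribution of $(g_1,\dots,g_T)$ by the density
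$$1+F_j(\psi)=\binom{h+d-1}{h}|\psi_j|^{2h}.$$
Here $F_j\in\mathcal F$. The mean of $|\psi_j|^2$ changes from $1/d$ to $(h+1)/(h+d)$, which gives (1).

For (2), fix a reader and take all expectations under $P_0$. Let $S_t$ be its state after $\alpha(g_t)$, with $S_0$ the initial state. Define $Y_0\in\mathcal F$ by $\langle F,Y_0\rangle=F(e_1)$ for all $F\in\mathcal F$, and put
$$Y_t=g_t\cdots g_1Y_0,\qquad \bar Y_t=\mathbb E(Y_t\mid S_t).$$
Then $\langle F,Y_T\rangle=F(\psi)$.

The matrix $g_{t+1}$ and the reader's fresh coin tosses are independent of $(Y_t,S_t)$. Therefore $\mathbb E(Y_{t+1}\mid S_t,g_{t+1},S_{t+1})=g_{t+1}\bar Y_t$, and so $\bar Y_{t+1}=\mathbb E(g_{t+1}\bar Y_t\mid S_{t+1})$. The vector $\bar Y_{t+1}$ takes at most $N$ values. Orthogonality of conditional expectation, and Lemma 4.2 applied conditionally on $S_t$, give
$$\mathbb E\|\bar Y_t\|^2-\mathbb E\|\bar Y_{t+1}\|^2=\mathbb E\|g_{t+1}\bar Y_t-\bar Y_{t+1}\|^2\ge cN^{-1/(d-1)}\,\mathbb E\|\bar Y_t\|^2 .$$
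Hence $\mathbb E\|\bar Y_T\|^2\le\|Y_0\|^2\exp(-cTN^{-1/(d-1)})$.

For any set $S$ of states, the probabilities of $S_T\in S$ under $P_j$ and $P_0$ differ by
$$\bigl|\mathbb E\,F_j(\psi)1_{S_T\in S}\bigr|=\bigl|\mathbb E\,\langle F_j,\bar Y_T\rangle1_{S_T\in S}\bigr|\le\|F_j\|\,\bigl(\mathbb E\|\bar Y_T\|^2\bigr)^{1/2}.$$
This proves (2), with $c$ halved. □

**Theorem 4.1.** *Let $s(n)=(d-1)(\log n-5\log\log n)$. Then $X_{d,\epsilon}\notin PrEX_s\langle p\rangle$ for every $p>0$.*

**Proof.** By Lemma 4.1, it suffices to show that $\mathcal G_d$ eludes $s$. Let $0<\delta\le1/2$. Choose $h$ with $(d-1)/(h+d)\le\delta^2/8$, and apply Lemma 4.3 with $T=\lceil n/\log^{9/2}n\rceil$. The words have length $O(n/\sqrt{\log n})=o(n)$.

For large $n$, (1) gives $\mathbb E_{P_1}w\le\delta^2/4$ and $\mathbb E_{P_2}(1-w)\le\delta^2/4$. Obtain $D_0$ by conditioning $P_1$ on $w\le\delta$, and $D_1$ by conditioning $P_2$ on $w\ge1/2$, appending $L$ in both cases. By Markov's inequality, each conditioning moves the distribution by at most $\delta/4$ in total variation.

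For $N=2^{s(n)}/\delta$ we have $TN^{-1/(d-1)}\ge\delta\sqrt{\log n}$. So (2) gives $\Delta_N(D_0,D_1)\le\delta/2+o(1)$. □

**Theorem 4.2.** $X_{d,\epsilon}\in QLFIN_d\langle1-\epsilon\rangle$.

**Proof.** On a letter of $\mathcal G_d$, the learner applies that unitary matrix. On a large value it uses the matrices $e_1e_j^*$, $j\ne2$. That is, it measures in the standard basis, outputs the value if it finds $e_2$, and otherwise returns to $e_1$.

Given that it has not halted earlier, it outputs $r_l$ with probability $w(\alpha_l)$. The weights have infinite sum, so it halts almost surely. The probability of an incorrect output is at most the total weight belonging to incorrect programs, which is at most $\epsilon$. □

For $d=2$ this is a Kondacs–Watrous automaton with three states: a large value exchanges $e_2$ with a halting state.

We now show that Theorem 4.1 is nearly the best possible. The proof rests on the fact that the convex hull of a net approximates to second order, as in Bronshtein and Ivanov [4].

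**Theorem 4.3.** *Let $s(n)=(d-1)(\log n+2\log\log n)$. Then $QLFIN_d\langle p\rangle\subseteq PrFIN_s\langle p-\delta\rangle$ whenever $0<\delta<p\le1$.*

**Proof.** Choose a nonincreasing recursive sequence of positive rationals $\eta_n$ with $\eta_n^{-2}=O(n\log^2n)$ and $6\sum_n\eta_n^2\le\delta$. There is a computable set $\mathcal N_n$ of $O(\eta_n^{-(2d-2)})$ unit vectors such that every unit vector $v$ has some $\chi\in\mathcal N_n$ with $|\langle\chi,v\rangle|^2\ge1-\eta_n^2$. Indeed, scale $v$ so that a largest coordinate equals 1, round the others to a square grid of mesh $\eta_n/d$, and normalize.

Let $H$ be Hermitian, with $\|H\|\le1$ and largest eigenvalue $\lambda$. Approximating a corresponding eigenvector gives $\chi\in\mathcal N_n$ with $\langle\chi,H\chi\rangle\ge\lambda-2\eta_n^2$. Also $\operatorname{tr}H\rho\le\lambda$ for every density matrix $\rho$. By the separation theorem, every density matrix is therefore within $2\eta_n^2$, in trace norm, of the convex hull of the matrices $\chi\chi^*$, $\chi\in\mathcal N_n$.

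Before step $n$, the classical machine stores a vector $\psi\in\mathcal N_{n-1}$, initially $e_1$. On a value in the part $\sigma$, it searches for rationals $q_\chi\ge0$ of sum at most 1 with
$$\Bigl\|\sum_{\chi\in\mathcal N_n}q_\chi\,\chi\chi^*-\Phi_\sigma(\psi\psi^*)\Bigr\|_1<3\eta_n^2 .$$
They exist by the preceding paragraph. The machine moves to $\chi$ with probability $q_\chi$. With the remaining probability it outputs the value and stops. It needs $O((n\log^2n)^{d-1})$ states, so it has memory $s$.

Consider the process which runs this machine for $n$ steps and then hands the stored vector to the quantum learner. Replacing $n$ by $n+1$ changes the probability of halting at step $n$ by at most $3\eta_n^2$. It changes the matrix passed to the next step by at most the same amount in trace norm. So the probability of a correct output by any fixed time changes by at most $6\eta_n^2$. Sum over $n$, and let the time tend to infinity. □

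## 5. Learning with probability 1

To remove the error, the words preceding incorrect programs must have weight exactly 0. This helps a classical machine, which can now compute amplitudes modulo a prime. We therefore cancel the small amplitude left by Lemma 4.3 in a way that a reader cannot detect.

Let $\mathcal H_D$ consist of the following $D\times D$ matrices:

* the members of $\mathcal G_D$;
* the transpositions of two coordinates, multiplication of one coordinate by $\mathrm i$, the gate $\frac1{1+\mathrm i}\left(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right)$ on any two coordinates, and their inverses;
* the *erasers* $I-e_je_j^*$.

**Definition 5.1.** For $d\ge7$, put $Z_d=V(\mathcal H_{d-1},0)$.

The lower bound needs two more lemmas. The first uses the column reduction known from exact circuit synthesis; see Giles and Selinger [13] and Amy, Glaudell and Ross [2].

**Lemma 5.1.** *Fix $D$, and let $j\in J\subseteq\{1,\dots,D-2\}$. Let $z$ be supported on $J$, with $\|z\|\le1$ and entries in $2^{-\mu}\mathbb Z[\mathrm i]$, where $\mu\ge1$ is an integer. There are words over $\mathcal H_D$ of length $O(\mu)$, acting only on the coordinates in $J\cup\{D-1,D\}$, which respectively*

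(i) *take $e_j$ to $z$;*

(ii) *take every $\psi$ supported on $J$ to a vector with $j$th coordinate $\langle z,\psi\rangle$.*

**Proof.** The integer $4^\mu(1-\|z\|^2)$ is a sum of four squares. So $z$ can be completed, in the last two coordinates, to a unit vector $\tilde z$ with entries in $2^{-\mu}\mathbb Z[\mathrm i]$. Write $\tilde z=z'/(1+\mathrm i)^l$, with $l=2\mu$ and $z'$ a vector of Gaussian integers. Then $\|z'\|^2=2^l$.

A Gaussian integer is divisible by $1+\mathrm i$ exactly when its squared modulus is even. While $l\ge1$, the entries of $z'$ of odd squared modulus are even in number. Multiplying by $\mathrm i$ where necessary, make each congruent to 1 modulo 2. Pair them, and replace each pair $a,b$ by $(a\pm b)/(1+\mathrm i)$. All entries are now divisible by $1+\mathrm i$, so $O(D)$ letters have lowered $l$ by one.

At $l=0$ the vector is a basis vector times a power of $\mathrm i$, and a few more letters take it to $e_j$. We have thus found a unitary word $U$ with $U\tilde z=e_j$. This word satisfies (ii). Its inverse, followed by the erasers of the last two coordinates, satisfies (i). □

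The second lemma is a variant of the lower bound of Göös, Harms, Richter and Sofronova [15] for point–line incidence. The idea of hiding a highly divisible shift in an integer bilinear equation, and of analysing it by the circle method, is theirs. We give a proof because we need the explicit dependence on the number of variables.

Fix $k\ge1$, and let $1\le Q\le B$ be integers. Write $\Gamma_B=\{a+b\mathrm i: a,b\in\{0,\dots,B-1\}\}$. Choose independently and uniformly
$$x\in\{0,\dots,B-1\}^k,\qquad y\in\Gamma_B^k,\qquad u\in\Gamma_{B^2}.$$
For $t\in\mathbb Z[\mathrm i]$ with $|t|\le B^2$, put $v=t-x\cdot y-u$, so that $|v|\le(2k+3)B^2$. Let $\beta(x,u)$ and $\beta'(y,v)$ be any words whose lengths do not depend on their arguments. Write $W_t$ for the distribution of $\beta(x,u)\beta'(y,v)$.

**Lemma 5.2.** *If $Q!$ divides $t$, then, with $C$ depending on $k$ only,*
$$\Delta_N(W_t,W_0)\le C\sqrt N\,\bigl(Q^{-k/2}+Q|t|/B^2\bigr).$$

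**Proof.** Fix a reader and a set of final states. Let $F_l(x,u)$ be the probability of state $l$ after $\beta(x,u)$. Let $G_l(y,v)$ be the probability of reaching the set from $l$ on $\beta'(y,v)$. Extend both by zero outside the stated ranges of $u$ and $v$. As $\sum_lF_l\le1$, the norms for counting measure satisfy
$$\sum_l\|F_l\|_2\le\sqrt{NB^{k+4}},\qquad \|G_l\|_2=O(B^{k+2}).$$

For $\theta\in[0,1)^2$, put $\chi_\theta(z)=\exp(2\pi\mathrm i(\theta_1\operatorname{Re}z+\theta_2\operatorname{Im}z))$. Put $\hat F_l(x,\theta)=\sum_uF_l(x,u)\chi_\theta(u)$, and define $\hat G_l$ likewise. Under $W_t$, the probability of the chosen set is
$$\Pi(t)=B^{-3k-4}\sum_l\int\chi_\theta(-t)\sum_{x,y}\hat F_l(x,\theta)\,\chi_\theta(x\cdot y)\,\hat G_l(y,\theta)\,d\theta .$$
Write the operator norm of the $B^k\times B^{2k}$ matrix $(\chi_\theta(x\cdot y))$ as $B^{3k/2}\nu(\theta)$, so that $\nu(\theta)\le1$. By Cauchy–Schwarz and Parseval,
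$$|\Pi(t)-\Pi(0)|\le O(\sqrt N)\,\sup_\theta\,\nu(\theta)\,|\chi_\theta(t)-1| . \tag{3}$$

By Dirichlet's theorem, for $j=1,2$ there is a reduced fraction $a_j/q_j$ with
$$1\le q_j\le B^2/Q,\qquad |\theta_j-a_j/q_j|\le Q/(q_jB^2).$$
If $q_1,q_2\le Q$, then both divide $t$, and $|\chi_\theta(t)-1|\le4\pi Q|t|/B^2$.

Otherwise $q=q_j>Q$ for some $j$. Consider the matrix $E=(e^{2\pi\mathrm i\theta_jab})_{0\le a,b<B}$. The large sieve inequality of Montgomery and Vaughan [17] states that, if real numbers $\vartheta_a$ are pairwise at distance at least $\eta$ modulo 1, then the matrix $(e^{2\pi\mathrm i\vartheta_ab})$, with columns $0\le b<B$, has squared norm at most $B+1/\eta$.

Since $|\theta_j-a_j/q|\le q^{-2}$, the numbers $\theta_ja$ and $\theta_ja'$ are at distance at least $1/(2q)$ modulo 1 whenever $0<|a-a'|\le q/2$. Split the rows of $E$ into at most $2B/q+1$ runs with this separation. Then
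$$\|E\|^2\le(2B/q+1)(B+2q)=2B^2/q+5B+2q\le9B^2/Q .$$
Group the columns of $(\chi_\theta(x\cdot y))$ by $\operatorname{Im}y$ if $j=1$, and by $\operatorname{Re}y$ if $j=2$. Each of the $B^k$ blocks is a diagonal unitary matrix times $E^{\otimes k}$. Hence $\nu(\theta)^2\le B^{-3k}B^k\|E\|^{2k}\le(9/Q)^k$. Insert the two cases in (3). □

**Theorem 5.1.** *Let $d\ge7$, $0\le\kappa<d-6$ and $s(n)=\kappa\log n$. Then $Z_d\notin PrEX_s\langle p\rangle$ for every $p>0$.*

**Proof.** Put $k=d-6$. By Lemma 4.1, it suffices to show that $\mathcal H_{k+5}$ eludes $s$ exactly. Fix $\delta>0$, choose $\gamma>0$ with $\kappa\le k(1-10\gamma)$, and for large $n$ put
$$N=n^\kappa/\delta,\qquad T=Q=\lceil n^{1-3\gamma}\rceil,\qquad R=\lceil(4k+8)\log n\rceil .$$
Choose a constant $h$ so large that $\bigl(\frac{h+1}{h+k+1}-\frac2T\bigr)^R\ge n^{-\gamma}$ for large $n$. Take $P_0,P_1$ from Lemma 4.3 in dimension $k+1$. Let their words act on the coordinates $2,\dots,k+2$, with coordinate 2 as the first.

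*Tests.* We define two random words, the *negative* and the *positive test*. Each has three parts.

The first part begins with the letter taking $e_1$ to $(e_1+e_2)/(1+\mathrm i)$. It continues with $R$ independent words, each followed by the erasers of the coordinates $3,\dots,k+2$. These words come from $P_0$ in the negative test, and from $P_1$ in the positive test. The resulting vector is $(e_1+be_2)/(1+\mathrm i)$, where $b$ is a product of $R$ independent matrix entries and $|b|\le1$. By (1),
$$\mathbb E|b|^2\le(2/3)^R\le n^{-2k-4}\quad\text{(negative)},\qquad \mathbb E|b|^2\ge n^{-\gamma}\quad\text{(positive)}. \tag{4}$$

Let $\ell$ be the length of the first part, and put $\Lambda=5^\ell Q!$. Then $\Lambda b\in Q!\,\mathbb Z[\mathrm i]$. Let $B$ be the least power of 2 with $B^2\ge\Lambda$. Thus $1/4<\Lambda/B^2\le1$, and $B\ge Q$ for large $n$. Set
$$t=-\Lambda b\quad\text{(negative)},\qquad t=0\quad\text{(positive)},$$
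and choose $x,y,u,v$ as for Lemma 5.2.

The second part is a word $\beta(x,u)$, from Lemma 5.1(i). It fixes $e_2$, and takes $e_1$ to the vector with entries
$$c_0\,(1,\ x/B,\ u/B^2)$$
in the coordinates $1,3,\dots,k+3$.

The third part is a word $\beta'(y,v)$, from Lemma 5.1(ii). It puts into coordinate 2 the linear form with coefficients
$$c_0\,(v/B^2,\ y/B,\ 1)$$
on the coordinates $1,3,\dots,k+3$, and coefficient $c_0^2\Lambda/B^2$ on coordinate 2.

Here $c_0$ is a power of $1/2$, depending on $k$ only, which makes both vectors of norm at most 1. The words $\beta,\beta'$ are padded with identities to a fixed length $O(\log B)$. Since $\log B=O(\ell+Q\log Q)$, a test has length $O(n^{1-3\gamma}\log^5n)$.

*Weights.* For a whole test $\alpha$,
$$\langle e_2,[\alpha]e_1\rangle=\frac{c_0^2\,(v+x\cdot y+u+\Lambda b)}{(1+\mathrm i)B^2}=\frac{c_0^2\,(t+\Lambda b)}{(1+\mathrm i)B^2}.$$
So a negative test has weight exactly 0. A positive test has weight at least $c_0^4|b|^2/32$, and its mean weight is $\Omega(n^{-\gamma})$ by (4).

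*Readers.* Consider an intermediate test, which has the negative first part but uses $t=0$. Condition on the first part, apply Lemma 5.2, and average. By (4), the negative and intermediate tests are at distance
$$\Delta_N\le C\sqrt N\,\bigl(Q^{-k/2}+Q\,\mathbb E|b|\bigr)=O\bigl(n^{-7\gamma k/2}+n^{-1}\bigr)=O(n^{-3\gamma}).$$
In the intermediate and positive tests, the last two parts are independent of the first and have the same distribution $W_0$. By (2), these two tests are at distance at most
$$RC\exp(-cTN^{-1/k})=\exp(-\Omega(n^{7\gamma})).$$
Hence the negative and positive tests are at distance $O(n^{-3\gamma})$.

*Sections.* Form a section from $\lceil n^{2\gamma}\rceil$ independent tests of one kind, each followed by $L$. Its length is $O(n^{1-\gamma}\log^5n)=o(n)$. The negative and positive sections are at distance $\Delta_N=O(n^{-\gamma})$.

Let $D_0$ be the distribution of the negative section, whose weight is 0. The weight of the positive section is a sum of independent variables in $[0,1]$, with total mean $\Omega(n^\gamma)$. By Chebyshev's inequality it is at least $1/2$ with probability $1-o(1)$. Conditioning on this event gives $D_1$, with $\Delta_N(D_0,D_1)=o(1)$. □

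**Theorem 5.2.** $Z_d\in QLFIN_d\langle1\rangle$.

**Proof.** The unitary letters of $\mathcal H_{d-1}$ act on the first $d-1$ coordinates and fix $e_d$. For the eraser of coordinate $j$, the learner uses the two matrices $I-e_je_j^*$ and $e_de_j^*$. On a large value it acts as in Theorem 4.2.

A word $\alpha$ takes $e_1e_1^*$ to $([\alpha]e_1)([\alpha]e_1)^*$ plus a multiple of $e_de_d^*$. So the conditional probability of outputting $r_l$ is again $w(\alpha_l)$. The learner halts almost surely, and every incorrect program has probability 0 of being output. □

## 6. Conclusions

In finite learning, a quantum memory of dimension $d$ is worth $(d-1+o(1))\log n$ classical bits in the worst case. For $q$ qubits the coefficient is $2^q-1$. It does not decrease if the classical learner may change its mind, compute without limit on each value, and settle for a small probability of success.

The unbounded waiting in Theorem 5.2 is necessary, as a standard reduction shows. Suppose that on each function of a class, a quantum learner has output a correct program with probability 1 by some finite time. The entries of its matrices and their conjugates generate a ring whose quotient by a maximal ideal is a finite field. A deterministic finite automaton can keep $\rho$ over that field, and output the current value when the trace first changes. The trace goes from 1 to 0, so this happens. At that step the true halting probability is nonzero, so the value is correct.

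Some questions remain. For classes learned with probability 1, the optimal coefficient against bounded-error learners is only located between $d-6$ and $d-1$. The learner of Theorem 5.2 uses measurements which do not halt it, and we have not shown that a Kondacs–Watrous automaton attains the same bound. Finally, Theorems 4.1 and 4.3 leave the coefficient of $\log\log n$ undetermined.
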